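# LIMITS OF WEIGHTED ERROR BOUNDS FOR DEGENERATE CONE INCLUSIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bounds of He and Sun for degenerate cone inclusions divide part of the residual by the distance to a reference solution. We show that the geometry of the domain limits such bounds. On $C[0,1]$, $L_\infty$ and $L_p$ with $1<p<2$, for $C^{1,1}$ mappings into a Euclidean or Hilbert space, they hold only if the ordinary Lipschitzian error bound holds. This follows from a maximum principle for error bounds. For finite systems of $C^\infty$ equations without a Lipschitzian error bound, we determine the least possible power of the distance on every $\ell_p$ and $L_p(0,1)$.

**Key words.** cone inclusion problems, error bounds, 2-regularity, maximum principle, type and cotype.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces and let $K\subset Y$ be closed and convex, for instance a cone. We consider the problem

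$$\text{find } x \text{ such that } g(x)\in K \tag{1.1}$$

near a reference solution, which we place at the origin. The mapping $g$ is $C^{1,1}$ near $0$, that is, its derivative is Lipschitzian there. Write $M=g^{-1}(K)$ and $\varphi(x)=\operatorname{dist}(g(x),K)$.

Robinson's constraint qualification [19] yields the Lipschitzian error bound

$$\operatorname{dist}(x,M)\le c\,\varphi(x)\quad\text{for } x \text{ near } 0. \tag{1.2}$$

For equations violating that qualification, Avakov [1] and Izmailov and Solodov [16] obtained substitutes under 2-regularity assumptions. He and Sun [11] extended these to cone inclusions on Banach spaces. The proofs of their Theorems 3.3 and 4.5 give

$$\operatorname{dist}(x,M)\le c\left[\operatorname{dist}(Qg(x),Q(K))+\frac{\operatorname{dist}(Pg(x),P(K))}{\|x\|}\right], \tag{1.3}$$

where $P$ and $Q$ are complementary projectors with $Pg'(0)=0$. For any such projectors, (1.3) implies the case $s=1$ of

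$$\operatorname{dist}(x,M)\le c\,\frac{\varphi(x)}{\|x\|^{s}}\quad\text{for } x\ne0 \text{ near } 0. \tag{1.4}$$

When $g'(0)=0$ and $P=I$, the two bounds coincide. Estimates of the form (1.4) were later studied by Gfrerer [7] as metric pseudo-subregularity; see [15] for recent related work. We call problem (1.1) *$s$-degenerate* if (1.4) holds and (1.2) fails.

Our aim is to find out for which $X$ and $s$ such problems exist. The answer limits every theorem that concludes (1.3), whatever its hypotheses. For $Y=\mathbb R^m$ we obtain the following, where $L_p=L_p(0,1)$.

* On $C[0,1]$, $L_\infty$ and $L_p$ with $1<p<2$, no $C^{1,1}$ problem is $s$-degenerate for any $s$. In fact, a Lipschitzian error bound on one small spherical shell about $0$ implies (1.2).
* There are $1$-degenerate $C^{1,1}$ problems on $L_p$ exactly when $p=1$ or $2\le p<\infty$. For $C^2$ equations, they exist exactly when $p\in\{1,2\}$.
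* For $C^\infty$ equations on $L_p$, the least possible $s$ is $\lceil p/2\rceil$ if $p\in\{1,2\}\cup[3,\infty)$. For all other $p$, no $s$ is possible. Theorem 4.1 also gives the answer for $\ell_p$, which is different.

The closest earlier results that we know concern the harmonic behaviour of smooth mappings: values inside a ball can be approximated by values on its boundary. This goes back to Kurzweil [17] and Bonic and Frampton [2]. Deville and Matheron [5] proved it for mappings with uniformly continuous derivative from a space without finite cotype into a space with finite cotype. Hájek and Johanis [10] treated highly smooth mappings on $\ell_p$. The compactness theorems for derivatives on $c_0$ and on spaces of continuous functions in [9, 4] are also closely related.

For error bounds we must approximate $g$ and its derivative simultaneously. Under the smoothness assumed in [11], that derivative is only Lipschitzian, so the theorem of [5] does not apply to it. We use an approximate mean value property instead. The exact exponents require, in addition, quantitative estimates and extremal polynomials.

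Section 2 collects the tools. Section 3 proves the maximum principle and shows its limits. Section 4 establishes the lower bounds for smoother data, and Section 5 constructs polynomials attaining them.

## 2. Preliminaries

Let $\mathbb B(x;r)$ denote a closed ball. We fix $R,L>0$ such that $g'$ is $L$-Lipschitzian on $\mathbb B(0;R)$. On this ball,

$$\|g(y)-g(x)-g'(x)(y-x)\|\le \tfrac L2\|y-x\|^2. \tag{2.1}$$

For $x\notin M$, let $\Lambda(x)$ be the convex subdifferential of $\operatorname{dist}(\cdot,K)$ at $g(x)$. It is a nonempty, convex, weak\* compact subset of the unit ball of $Y^*$. We write $\lambda g'(x)$ for the functional $\lambda\circ g'(x)\in X^*$.

**LEMMA 2.1.** *Let $x,y\in\mathbb B(0;R/2)$, $x\notin M$, $\lambda\in\Lambda(x)$ and $d=\operatorname{dist}(y,M)$. Then*

$$\varphi(x)-\|g(y)-g(x)\|\le\|\lambda g'(y)\|\,d+\tfrac L2d^2 .$$

*Proof.* Since $0\in M$, the points $z\in M$ with $\|z-y\|\le\|y\|$ suffice to compute $d$, and they lie in $\mathbb B(0;R)$. The subgradient inequality gives $\varphi(x)\le\langle\lambda,g(x)-g(z)\rangle$. By (2.1),

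$$\varphi(x)-\|g(y)-g(x)\|\le\langle\lambda,g(y)-g(z)\rangle\le\|\lambda g'(y)\|\|z-y\|+\tfrac L2\|z-y\|^2 .$$

Take the infimum over $z$. □

The next lemma is a standard application of Ekeland's principle [6]; compare [13].

**LEMMA 2.2.** *Let $\gamma\in(0,1]$, $\kappa>0$ and $x_0\in\mathbb B(0;R/3)$, and suppose that $\operatorname{dist}(x_0,M)>\kappa\varphi(x_0)^\gamma$. Then there are $x\notin M$ and $\lambda\in\Lambda(x)$ with*

$$\|x-x_0\|\le\kappa\varphi(x_0)^\gamma<\|x_0\|,\qquad \|\lambda g'(x)\|\le\frac{\varphi(x)^{1-\gamma}}{\gamma\kappa}.$$

*Proof.* Ekeland's principle gives a point $x$ that satisfies the first estimate and minimizes $\varphi^\gamma+\kappa^{-1}\|\cdot-x\|$ on $\mathbb B(0;R)$. This point is interior to the ball and is not in $M$. Put $a=\varphi(x)^{1-\gamma}/(\gamma\kappa)$. Taking directional derivatives gives

$$\max_{\lambda\in\Lambda(x)}\langle\lambda,g'(x)v\rangle+a\|v\|\ge0\quad\text{for all } v\in X.$$

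By separation, the weak\* compact convex set $\{\lambda g'(x)+x^*:\lambda\in\Lambda(x),\ \|x^*\|\le a\}$ contains $0$. □

**LEMMA 2.3.** *Let $s\ge0$.*

(i) *If (1.4) holds, then for some $C$ and all $x\notin M$ near $0$,*

$$\|x\|^s\le C\big(\|g'(x)\|+\varphi(x)^{1/2}\big). \tag{2.2}$$

(ii) *If $g'(0)=0$ and $0$ is not interior to $M$, then (1.4) requires $s\ge1$. In particular, (1.2) fails.*

(iii) *If $Y=\mathbb R$, $K=\{0\}$ and $\|g'(x)\|\ge a\|x\|^s$ near $0$ for some $a>0$, then (1.4) holds.*

*Proof.* Apply Lemma 2.1 with $y=x$, and put $\kappa=c\|x\|^{-s}$. Then $1\le\kappa\|g'(x)\|+L\kappa^2\varphi(x)/2$. One of the two terms is at least $1/2$, which proves (i). If $g'(0)=0$, the right side of (2.2) is $O(\|x\|)$, which proves (ii).

For (iii), take $x_0\neq0$ near $0$ and put $\kappa=2^{s+1}a^{-1}\|x_0\|^{-s}$. If $\kappa\varphi(x_0)\ge\|x_0\|/2$, then $\operatorname{dist}(x_0,M)\le\|x_0\|\le2\kappa\varphi(x_0)$. In the opposite case, $\operatorname{dist}(x_0,M)\le\kappa\varphi(x_0)$. Otherwise Lemma 2.2, in which $\lambda=\pm1$, would give $x$ with $\|x\|\ge\|x_0\|/2$ and $\|g'(x)\|\le1/\kappa<a\|x\|^s$. □

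Let $\theta_1,\theta_2,\dots$ be independent uniform random signs. A Banach space has *type* $r\in[1,2]$, respectively *cotype* $q\in[2,\infty)$, if for some $C$ all finite families of vectors satisfy

$$\mathbb E\Big\|\sum\theta_iu_i\Big\|^r\le C\sum\|u_i\|^r,\qquad\text{respectively}\qquad\sum\|u_i\|^q\le C\,\mathbb E\Big\|\sum\theta_iu_i\Big\|^q .$$

For $1\le p<\infty$, an infinite-dimensional $L_p(\mu)$ has type $\min\{p,2\}$ and cotype $\max\{p,2\}$, and neither can be improved. We refer to [12] for this and for the inequalities of Kahane and Lévy. We also use the following known results.

**THEOREM 2.4.**

(i) (Maurey–Pisier; [12, Theorem 7.3.8].) *If $X$ has no finite cotype, then for every $N$ it contains unit vectors $u_1,\dots,u_N$ with $\|\sum a_iu_i\|\le2\max|a_i|$ for all $a\in\mathbb R^N$.*

(ii) (Ivanisvili–van Handel–Volberg [14, Theorem 1.2 and Section 3].) *If $W$ has type $r$, there is a constant $C$ such that, for all $n$ and all $f:\{-1,1\}^n\to W$,*

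$$\mathbb E\|f-\mathbb Ef\|^r\le C\sum_{i=1}^n\mathbb E\|D_if\|^r .$$

*Here $D_if$ is half the difference of the values of $f$ before and after reversing the $i$th sign.*

(iii) (Kwapień; see [12].) *A space of type 2 and cotype 2 is isomorphic to a Hilbert space.*

## 3. The general case

We consider two conditions on the spaces.

**(A)** For some $r\in(1,2]$, both $X^*$ and $Y$ have type $r$, but $X$ does not.

**(B)** Both $X^*$ and $Y$ have finite cotype, but $X$ does not.

Fix $\lambda\in Y^*$ with $\|\lambda\|\le1$. Give $W=Y\times X^*$ the sum norm, and define

$$\Phi:\mathbb B(0;R)\to W,\qquad\Phi(x)=(g(x),\lambda g'(x)).$$

This mapping is Lipschitzian, say with constant $L_1$.

**LEMMA 3.1.** *Let $0=\xi_0,\xi_1,\dots,\xi_n$ be a martingale in a finite-dimensional subspace of $X$. Suppose that $\|\xi_j-\xi_{j-1}\|\le d_j$ for constants $d_j$ with $\sum d_j^2\le\sigma^2$, where $\sigma>0$, and that $\|x\|+\|\xi_j\|+\sigma\le R$ for all $j$. Then*

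$$\|\mathbb E\Phi(x+\xi_n)-\Phi(x)\|\le\tfrac L2\sigma^2+2L\sigma .$$

*Proof.* Apply (2.1) to each increment. The linear terms have mean zero, so

$$\|\mathbb Eg(y+\xi_n)-g(y)\|\le\tfrac L2\sigma^2\quad\text{for } y\in\mathbb B(x;\sigma). \tag{3.1}$$

For a unit vector $v$, put $\psi(y)=\sigma^{-1}\langle\lambda,g(y+\sigma v)-g(y)\rangle$. By (3.1), $|\mathbb E\psi(x+\xi_n)-\psi(x)|\le L\sigma$. By (2.1), $\psi(y)$ differs from $\lambda g'(y)v$ by at most $L\sigma/2$, both at $y=x$ and at $y=x+\xi_n$. Hence

$$|\mathbb E\,\lambda g'(x+\xi_n)v-\lambda g'(x)v|\le2L\sigma.$$

Take the supremum over $v$ and add (3.1) with $y=x$. □

**LEMMA 3.2.** *Assume (A) or (B). If $\|x\|\le R/4$, $0<\rho\le R/8$ and $\varepsilon>0$, then there is $h\in X$ with*

$$\big|\|h\|-\rho\big|\le\varepsilon\quad\text{and}\quad\|\Phi(x+h)-\Phi(x)\|\le\varepsilon .$$

*Proof.* Assume (A) first, and let $0<\sigma<\rho$. Since $X$ does not have type $r$, Kahane's inequality and scaling give $u_1,\dots,u_n$ such that the sums $S_j=\sum_{i\le j}\theta_iu_i$ satisfy

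$$\mathbb E\|S_n\|=\rho,\qquad\sum\|u_i\|^r\le\sigma^r .$$

In particular, $\sum\|u_i\|^2\le\sigma^2$. By the Efron–Stein inequality, $\|S_n\|$ has variance at most $\sigma^2$. The inequalities of Lévy and Chebyshev then give

$$\mathbb P\big(\max_j\|S_j\|>2\rho\big)\le2\sigma^2/\rho^2. \tag{3.2}$$

Let $(\xi_j)$ be $(S_j)$ stopped at its first exit from $\mathbb B(0;2\rho)$. Then $\|\xi_j\|\le3\rho$, so Lemma 3.1 applies.

Let $\pi$ be the radial retraction onto $\mathbb B(0;3\rho)$, which is 2-Lipschitzian, and put $f=\Phi(x+\pi(S_n))$. Outside the event in (3.2), $f=\Phi(x+\xi_n)$. Since $\Phi$ is bounded, $\|\mathbb Ef-\Phi(x)\|=O(\sigma)$. Moreover, $\|D_if\|\le2L_1\|u_i\|$ and $W$ has type $r$, so Theorem 2.4(ii) gives $\mathbb E\|f-\mathbb Ef\|=O(\sigma)$. Thus

$$\mathbb E\Big(\|f-\Phi(x)\|+\big|\|S_n\|-\rho\big|\Big)=O(\sigma),$$

with a constant independent of $n$ and of the $u_i$. For small $\sigma$, some realization makes the expression in parentheses less than $\min\{\varepsilon,\rho\}$. For that realization $\pi(S_n)=S_n$, and we take $h=S_n$.

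Now assume (B). Fix $n\ge16$. Let $\eta_1,\dots,\eta_N$ be independent, each being the average of $n$ independent variables uniform on $[-2,2]$. Their common density $\omega$ is bounded below on $[0,1]$ by a number $b>0$ depending only on $n$. Take $u_1,\dots,u_N$ from Theorem 2.4(i), and put

$$\Psi(a)=\Phi\Big(x+\rho\sum a_iu_i\Big),\qquad a\in[-3,3]^N .$$

This mapping is $2\rho L_1$-Lipschitzian for the maximum norm. Define

$$w_i(t)=\mathbb E\,\Psi(\eta_1,\dots,\eta_{i-1},t,\eta_{i+1},\dots,\eta_N).$$

The vector $\rho\sum_{l\ne i}\eta_lu_l$ is a sum of $n$ independent centered vectors, each of norm at most $4\rho/n$. Lemma 3.1 with $\sigma=4\rho/\sqrt n$ therefore gives

$$\|w_i(t)-\Phi(x+t\rho u_i)\|\le C/\sqrt n\qquad(t=0,1), \tag{3.3}$$

where $C$ is independent of $n$, $N$ and $i$.

We claim that, for every choice of signs,

$$\Big\|\sum_{i=1}^N\theta_i\big(w_i(1)-w_i(0)\big)\Big\|\le2\rho L_1/b. \tag{3.4}$$

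To see this we average a derivative over the cube, a device borrowed from Godefroy and Kalton [8]. If $\Psi$ is continuously differentiable, then

$$w_i(1)-w_i(0)=\mathbb E\big[\partial_i\Psi(\eta)\,\mathbf 1_{[0,1]}(\eta_i)/\omega(\eta_i)\big].$$

The sum in (3.4) is then $\mathbb E[\Psi'(\eta)\zeta]$ for a random vector $\zeta$ with $\|\zeta\|_\infty\le1/b$, and (3.4) follows. In general, mollify $\Psi$. This does not increase its Lipschitz constant, and the mollifications converge uniformly on $[-2,2]^N$. The claim is proved.

Since $W$ has some cotype $q<\infty$, (3.4) implies $\min_i\|w_i(1)-w_i(0)\|=O(N^{-1/q})$ for fixed $n$. Choose first $n$ and then $N$ large. By (3.3), one of the vectors $h=\rho u_i$ has the required properties. □

We can now prove the maximum principle.

**THEOREM 3.3.** *Assume (A) or (B). Let $K$ be closed and convex, and let $g$ be $C^{1,1}$ on $\mathbb B(0;R)$ with $g(0)\in K$. Let $\gamma\in(1/2,1]$, $\kappa>0$ and $0\le\rho_1<\rho_2\le R/8$. Suppose that*

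$$\operatorname{dist}(y,M)\le\kappa\,\varphi(y)^\gamma\quad\text{whenever }\rho_1<\|y\|<\rho_2 .$$

*Then, for every $\kappa'>\kappa/\gamma$,*

$$\operatorname{dist}(x,M)\le\kappa'\varphi(x)^\gamma\quad\text{for all } x \text{ near } 0 .$$

*Proof.* Suppose not. By Lemma 2.2, there are points $x\notin M$ arbitrarily close to $0$, with $\lambda\in\Lambda(x)$ satisfying $\|\lambda g'(x)\|\le\varphi(x)^{1-\gamma}/(\gamma\kappa')$.

Apply Lemma 3.2 to such a pair, with $\rho=(\rho_1+\rho_2)/2$. If $x$ and $\varepsilon$ are small, then $y=x+h$ lies in the shell, so $d=\operatorname{dist}(y,M)\le\kappa(\varphi(x)+\varepsilon)^\gamma$. Lemma 2.1 gives

$$\varphi(x)-\varepsilon\le(\|\lambda g'(x)\|+\varepsilon)\,d+\tfrac L2d^2 .$$

Insert the bound on $d$, let $\varepsilon\to0$, and divide by $\varphi(x)$. We obtain

$$1\le\frac{\kappa}{\gamma\kappa'}+\frac{L\kappa^2}{2}\varphi(x)^{2\gamma-1}.$$

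This is false for $x$ close enough to $0$. □

**COROLLARY 3.4.** *Under (A) or (B), each of (1.3) and (1.4) implies (1.2). In particular, no $C^{1,1}$ problem is $s$-degenerate, for any $s$, in the following cases:*

(i) *$X$ is $C[0,1]$, $c_0$, $\ell_\infty$, $L_\infty$ or $W^{1,\infty}(0,1)$, and $Y$ is $\mathbb R^m$, a Hilbert space, or $L_r$ with $1\le r<\infty$;*

(ii) *$X$ is $\ell_p$ or $L_p$ with $1<p<2$, and $Y$ is $\mathbb R^m$, a Hilbert space, or $L_r$ with $p<r<\infty$.*

*Proof.* Apply Theorem 3.3 with $\gamma=1$ on a small shell with $\rho_1>0$. The spaces $X$ in (i) contain $c_0$, and their duals are isomorphic to spaces $L_1(\mu)$, so (B) holds. In (ii), $X^*$ has type 2 and $X$ has no type greater than $p$, so (A) holds. □

The same lemma shows that, on these spaces, the 2-regularity assumption of [11, Theorem 4.5] excludes degeneracy. In that theorem $Y=\mathbb R^m$, the directional derivative $F(h)=(Pg')'(0;h)$ exists, and $G(h)=g'(0)+F(h)$. Its condition (4.1) implies that, for some $\nu,C>0$ and all unit vectors $\lambda$ and $h$,

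$$\|g'(0)h\|\le\nu,\quad\|F(h)h\|\le\nu\quad\Longrightarrow\quad\|\lambda G(h)\|\ge1/C. \tag{3.5}$$

**COROLLARY 3.5.** *In this setting, under (A) or (B), condition (3.5) implies that $g'(0)$ is surjective.*

*Proof.* As $t\downarrow0$, the mappings $h\mapsto t^{-2}P(g(th)-g(0))$ converge pointwise to $g_0(h)=\frac12F(h)h$. Their derivatives have a common Lipschitz constant and converge pointwise to $F$. Passing to the limit in (2.1) shows that $g_0$ is $C^{1,1}$ on $X$ with $g_0'=F$.

Suppose that $\lambda g'(0)=0$ for a unit vector $\lambda$. Lemma 3.2, applied to $g'(0)+g_0$ at $x=0$, gives $h_n$ with

$$\|h_n\|\to1,\qquad g'(0)h_n+g_0(h_n)\to0,\qquad\lambda G(h_n)\to0 .$$

The two summands in the middle lie in the kernel and the range of $P$, respectively, so each tends to zero. After normalizing $h_n$, this contradicts (3.5). □

The following examples, all with $K=\{0\}$, mark the limits of Theorem 3.3.

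**EXAMPLE 3.1.** Some condition on $Y$ is needed. For $X=Y=C[0,1]$ and $g(x)=x^2$, we have $\operatorname{dist}(x,M)=\|x\|=\|g(x)\|/\|x\|$. This problem is $1$-degenerate.

**EXAMPLE 3.2.** Let $X$ be a nonzero Hilbert space, or $\ell_p$ or $L_p$ with $2\le p<\infty$. Then $\|\cdot\|^2$ has a Lipschitzian derivative. For a functional $\ell$ of norm one, put $g(x)=\ell(x)\|x\|$. Its derivative is positively homogeneous of degree one and Lipschitzian on the unit sphere, hence Lipschitzian on $X$. We have $\operatorname{dist}(x,M)=|g(x)|/\|x\|$, so the problem is $1$-degenerate.

**EXAMPLE 3.3.** Let $X$ be $\ell_p$ or $L_p$ with $1\le p<2$, and let $j=\lceil p\rceil$. Take normalized indicators $e_n$ of disjoint sets, with norming functionals $a_n$ supported on the same sets. Then $\sum|a_n(x)|^j\le\|x\|^j$.

Choose a countable symmetric subset $D$ of the dual unit ball such that $\sup_{f\in D}f(x)=\|x\|$ for all $x$, and each $f\in D$ vanishes on all but finitely many $e_n$. Such a set is obtained by truncating a countable norming set. List $D$ as a sequence $(f_n)$ in which every element occurs infinitely often, and replace $f_n$ by $0$ whenever $f_n(e_n)\ne0$. Every element of $D$ still occurs infinitely often. Define the continuous polynomial

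$$g(x)=\sum_na_n(x)^jf_n(x).$$

Fix $x$, $t$ and $f\in D$, and let $n\to\infty$ through the indices with $f_n=f$. Dominated convergence gives

$$g(x+te_n)=\sum_{l\ne n}a_l(x)^j\big(f_l(x)+tf_l(e_n)\big)+(a_n(x)+t)^jf(x)\longrightarrow g(x)+t^jf(x).$$

In particular, $g\not\equiv0$. If $g(x)\neq0$, we may choose $f(x)$ of the opposite sign, with $|f(x)|$ arbitrarily close to $\|x\|$. The intermediate value theorem then gives

$$\operatorname{dist}(x,M)\le\big(|g(x)|/\|x\|\big)^{1/j}.$$

On the other hand, $g$ is homogeneous of degree $j+1$. Hence a bound $\operatorname{dist}(x,M)\le c|g(x)|^\gamma$ near $0$ requires $\gamma\le1/(j+1)$.

For $p=1$, we have obtained a $1$-degenerate quadratic equation. For $1<p<2$, the exponent $1/2$ is valid on every shell with $\rho_1>0$ but not near the origin. Thus Theorem 3.3 fails for $\gamma=1/2$.

**COROLLARY 3.6.** *Consider $C^{1,1}$ problems with finite-dimensional $Y$.*

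(i) *On $\ell_p$ and on $L_p$, a $1$-degenerate problem exists if and only if $p=1$ or $2\le p<\infty$.*

(ii) *If $X\ne\{0\}$ and $X^*$ has type 2, a $1$-degenerate problem exists on $X$ if and only if $X$ is isomorphic to a Hilbert space.*

*Proof.* Part (i) combines Corollary 3.4 with Examples 3.2 and 3.3. In (ii), $X$ has cotype 2 by duality. If $X$ also has type 2, use Theorem 2.4(iii) and Example 3.2. Otherwise $X$ is not isomorphic to a Hilbert space, and (A) holds. □

## 4. The smooth cases

*In this section and the next, $Y=\mathbb R^m$.* Example 3.2 is not twice differentiable at the origin. We now determine what happens for smoother data.

Let $s(X)$ be the infimum of all $s>0$ for which some finite system of $C^\infty$ equations near $0\in X$ is $s$-degenerate. If there is no such system, put $s(X)=\infty$.

**THEOREM 4.1.** *For $1\le p\le\infty$,*

$$s(L_p)=\begin{cases}\lceil p/2\rceil,&p\in\{1,2\}\cup[3,\infty),\\ \infty,&\text{otherwise},\end{cases}
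\qquad
s(\ell_p)=\begin{cases}1,&p=1,\\ p/2,&p=2,4,6,\dots,\\ p-1,&p=3,5,7,\dots,\\ \infty,&\text{otherwise}.\end{cases}$$

*Every finite value is attained by a single polynomial equation.*

We begin by eliminating the regular part of a system.

**LEMMA 4.2.** *Let $K=\{0\}$, let $g$ be $C^r$ with $2\le r\le\infty$, and suppose that the problem is $s$-degenerate. Then there is a $C^r$ mapping $f$ from a neighborhood of $0$ in $Z=\ker g'(0)$ into $\mathbb R^m$, with $f(0)=0$ and $f'(0)=0$, such that the equation $f=0$ satisfies (1.4) and $f$ vanishes identically on no neighborhood of $0$. In particular, $s\ge1$.*

*Proof.* Let $Q$ project onto the range of $g'(0)$, and let $\Pi$ be a bounded projector onto $Z$. By the implicit function theorem, the set $\{Qg=0\}$ has, near $0$, a $C^r$ parametrization $\psi$ over $Z$ with $\psi(0)=0$, $\Pi\psi(z)=z$ and $\psi'(0)z=z$.

Put $f=g\circ\psi$, so that $f'(0)=0$. Near $0$, the projector $\Pi$ maps $M$ into $f^{-1}(0)$. Therefore

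$$\operatorname{dist}(z,f^{-1}(0))\le\|\Pi\|\operatorname{dist}(\psi(z),M),\qquad\|z\|\le\|\Pi\|\|\psi(z)\|,$$

and (1.4) passes to $f$. If $f$ vanished near $0$, then $M$ would agree locally with $\{Qg=0\}$. The Lyusternik–Graves theorem for $Qg$ would then give (1.2), a contradiction. The last assertion follows from Lemma 2.3(ii). □

**PROPOSITION 4.3.** *If a system of $m$ equations of class $C^2$ on $X$ is $1$-degenerate, then $X$ is isomorphic to a subspace of $(X^*)^m$. On $\ell_p$ and on $L_p$, such systems exist if and only if $p\in\{1,2\}$.*

*Proof.* Take $f$ from Lemma 4.2, and view $A=f''(0)$ as a symmetric operator from $Z$ to $(Z^*)^m$. Inequality (2.2) excludes $A=0$, so $(Au)u\ne0$ for some $u$.

If $(Av)v\neq0$, then $f(tv)\ne0$ for small $t>0$. Applying (2.2) at $tv$ and letting $t\downarrow0$ gives

$$\|v\|\le C\big(\|Av\|+\|(Av)v\|^{1/2}\big).$$

Suppose that $Ah_n\to0$ for unit vectors $h_n$. For fixed $\tau>0$, the vectors $v_n=h_n+\tau u$ satisfy $Av_n\to\tau Au$ and $(Av_n)v_n\to\tau^2(Au)u\ne0$. Hence $1-\tau\|u\|\le C'\tau$ with $C'$ independent of $\tau$, which is impossible for small $\tau$. Thus $A$ is an isomorphic embedding. Adding a finite-dimensional complement of $Z$ embeds $X$ in $(X^*)^m$.

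For $1<p<2$ such an embedding is excluded by type 2, and for $2<p\le\infty$ by cotype 2. For $p=1$ use Example 3.3, and for $p=2$ use $g(x)=\|x\|^2$. □

In the next two lemmas, $X$ is $\ell_p$ or $L_p$ with $2<p<\infty$. Put $q=p/(p-1)$ and

$$k=\lceil p\rceil-1\ \text{ for }\ell_p,\qquad k=\lceil p/2\rceil\ \text{ for }L_p .$$

The inequality $k>p-1$ holds exactly for $\ell_p$ with noninteger $p$ and for $L_p$ with $2<p<3$. In both cases $k=\lceil p\rceil-1$.

A sequence is called *disjoint* if its terms have disjoint supports. The first lemma is of a classical kind; compare [18].

**LEMMA 4.4.** *Let $j\ge1$, let $(u_i^1),\dots,(u_i^j)$ be bounded disjoint sequences in $X$, and let $B$ be a bounded $j$-linear mapping on $X$. Then $B(u_i^1,\dots,u_i^j)\to0$ in norm in each of the following cases:*

(i) *$B$ is real-valued and $j<p$;*

(ii) *$B$ takes values in $X^*$ and $j<k$.*

*Proof.* Fix a finite index set $I$ and signs $\theta_i^0$. Let $\theta_i^1,\dots,\theta_i^{j-1}$ be independent random signs, and put $\theta_i^j=1$. Evaluate $B$ with $l$th argument $\sum_{i\in I}\theta_i^{l-1}\theta_i^lu_i^l$, and take expectations. Only the diagonal terms survive, so

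$$\Big\|\sum_{i\in I}\theta_i^0B(u_i^1,\dots,u_i^j)\Big\|\le C|I|^{j/p}.$$

In case (i), choosing the signs gives $\sum_I|B(u_i^1,\dots,u_i^j)|\le C|I|^{j/p}$ for every $I$, which suffices. In case (ii) with $X=L_p$, cotype 2 of $L_q$ gives $\sum_I\|B(u_i^1,\dots,u_i^j)\|^2\le C|I|^{2j/p}$, and $2j<p$.

In case (ii) with $X=\ell_p$, the sequence is weakly null by (i). If it were not norm null, a gliding hump argument would give a subsequence whose pairings with disjoint unit vectors stay away from zero. This contradicts (i), since $j+1<p$. □

The second lemma adapts the method of many small steps from [17, 2, 10], keeping track of the derivative.

**LEMMA 4.5.** *Let $g$ be $C^\infty$ near $0$. After decreasing $R$, there is $C>0$ with the following property. If $\|x\|\le R/4$, $0<\rho\le R/4$ and $\varepsilon>0$, then some $h$ with $\|h\|=\rho$ satisfies both*

$$\|g(x+h)-g(x)\|\le\begin{cases}C\rho^p,&p\text{ an even integer},\\ \varepsilon,&\text{otherwise},\end{cases} \tag{4.1}$$

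$$\|g'(x+h)-g'(x)\|\le\begin{cases}C\rho^k,&k\le p-1,\\ \varepsilon,&k>p-1.\end{cases} \tag{4.2}$$

*Proof.* Put $N=\lceil p\rceil$, and choose $R$ so that the derivatives of $g$ of order at most $N+1$ are bounded on $\mathbb B(0;R)$. Fix a disjoint sequence $(e_i)$ of unit vectors. For a large $n$, put $\delta=\rho n^{-1/p}$. We choose successively

$$x_0=x,\qquad x_l=x_{l-1}+\theta_l\delta e_{i_l},\qquad i_1<\dots<i_n,\quad\theta_l=\pm1 .$$

Then $h=x_n-x$ has norm $\rho$.

By Lemma 4.4(i), the Taylor terms of $g$ at $x_{l-1}$ of orders $1,\dots,N-1$ in the direction $e_i$ tend to zero as $i\to\infty$. Hence, for all large $i_l$ and both choices of $\theta_l$,

$$g(x_l)-g(x_{l-1})=\theta_l^N\delta^Na_l+O(\delta^{N+1}).$$

Here $a_l\in\mathbb R^m$ does not depend on $\theta_l$. Both $\|a_l\|$ and the implied constant are bounded in terms of $g$ and $p$ alone.

The remainders sum to $O(n\delta^{N+1})$, which tends to zero as $n\to\infty$. For the main terms there are three cases.

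* If $p$ is not an integer, their sum is $O(n\delta^N)\to0$.
* If $p$ is odd, choose $\theta_l$ so that $\langle\theta_la_l,\sum_{i<l}\theta_ia_i\rangle\le0$. Their sum is then $O(\sqrt n\,\delta^p)\to0$.
* If $p$ is even, their sum is $O(n\delta^p)=O(\rho^p)$.

This proves (4.1).

Suppose that $k\le p-1$. Repeating the construction with later indices produces a disjoint sequence of vectors $h$ satisfying (4.1). By Lemma 4.4(ii), the Taylor terms of $g'$ at $x$ of orders $1,\dots,k-1$ tend to zero along this sequence. The remainder is $O(\rho^k)$, which proves (4.2).

Suppose that $k>p-1$. Then $p$ is not an integer and $k=N-1$, and we take all $\theta_l=1$. By Lemma 4.4(ii), for large $i$,

$$g'(x_{l-1}+\delta e_i)-g'(x_{l-1})=\delta^kb_{l,i}+O(\delta^N),$$

where the $b_{l,i}\in(X^*)^m$ are uniformly bounded. By Lemma 4.4(i), $b_{l,i}\to0$ weakly as $i\to\infty$, because $k<p$.

Norm $(X^*)^m$ as an $L_q$ space. Since $1<q<2$, all real $a,b$ satisfy

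$$|a+b|^q\le|a|^q+q|a|^{q-1}\operatorname{sgn}(a)\,b+C_q|b|^q .$$

Integrating this inequality and using weak convergence, we can choose each $i_l$ so large that the sums $B_l=b_{1,i_1}+\dots+b_{l,i_l}$ also satisfy $\|B_l\|^q\le\|B_{l-1}\|^q+C$. Consequently,

$$\|g'(x_n)-g'(x)\|=O(\delta^kn^{1/q}+n\delta^N)=O\big(n^{(p-1-k)/p}\big)\to0 .$$

This completes the proof. □

*Proof of the lower bounds in Theorem 4.1.* For $p\in\{1,2\}$ use Lemma 4.2. For $1<p<2$ and $p=\infty$ use Corollary 3.4. Let $2<p<\infty$, and consider an $s$-degenerate $C^\infty$ system.

Suppose first that $p$ is not an even integer. Since (1.2) fails, Lemma 2.2 gives $x_n\to0$ with $x_n\notin M$, and $\lambda_n\in\Lambda(x_n)$ with $\|\lambda_ng'(x_n)\|\to0$. Fix a small $\rho$ and put $\kappa=c(2/\rho)^s$.

For large $n$, the point $y=x_n+h$ supplied by Lemma 4.5 has $\rho/2\le\|y\|\le2\rho$. Thus $\operatorname{dist}(y,M)\le\kappa(\varphi(x_n)+\varepsilon)$ by (1.4). Apply Lemma 2.1, let $\varepsilon\to0$, and divide by $\varphi(x_n)$:

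$$1\le\kappa\big(\|\lambda_ng'(x_n)\|+C\rho^k\big)+\tfrac L2\kappa^2\varphi(x_n).$$

If $k>p-1$, the term $C\rho^k$ is absent, and letting $n\to\infty$ gives a contradiction. Hence $s(X)=\infty$. If $k\le p-1$, we obtain $1\le2^scC\rho^{k-s}$ for all small $\rho$. Hence $s\ge k$, as required.

Now let $p$ be even. Every closed subspace of finite codimension in $X$ is isomorphic to $X$. By Lemma 4.2, we may therefore assume that $g'(0)=0$ and that $0$ is not interior to $M$. By (2.2), not all derivatives of $g$ vanish at $0$. Let $d\ge2$ be the order of the first nonzero one, and choose $v$ with $g^{(d)}(0)[v,\dots,v]\ne0$.

For small $\tau>0$, put $u=\tau v$ and define $\rho>0$ by $\|g(u)\|=2C\rho^p$, with $C$ from Lemma 4.5. Then $\rho^p$ is of exact order $\tau^d$. Since $d-1\ge d/2$,

$$\|g'(u)\|=O(\tau^{d-1})=O(\rho^{p/2}).$$

Take $h$ from Lemma 4.5 at $x=u$. Since $k\ge p/2$, both $y=u$ and $y=u+h$ satisfy

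$$0<\|g(y)\|\le3C\rho^p,\qquad\|g'(y)\|=O(\rho^{p/2}).$$

One of these points has norm at least $\rho/2$. By (2.2), $\rho^s=O(\rho^{p/2})$ as $\tau\to0$. Hence $s\ge p/2$. □

**REMARK 4.1.** When $p>1$ is not an even integer, this proof does not use $K=\{0\}$. For those $p$, the lower bounds hold for every closed convex $K\subset\mathbb R^m$.

## 5. Extremal polynomials

It remains to attain the finite values in Theorem 4.1. Every polynomial below is nonzero and has $g(0)=0$ and $g'(0)=0$. By Lemma 2.3(ii), it is enough to verify (1.4).

Example 3.3 covers $p=1$. For odd $p\ge3$, the polynomial $g(x)=\sum x_i^p$ on $\ell_p$ has $\|g'(x)\|=p\|x\|^{p-1}$, so Lemma 2.3(iii) gives (1.4) with $s=p-1$. The next two propositions cover the remaining cases.

**PROPOSITION 5.1.** *Let $p$ be an even integer and let $X$ be $\ell_p$ or $L_p$. Choose unit vectors $e\in X$ and $\ell\in X^*$ with $\ell(e)=1$. Then the polynomial equation*

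$$g(x):=\ell(x)^2-\|x-\ell(x)e\|^p=0$$

*satisfies (1.4) with $s=p/2$.*

*Proof.* Let $0<\|x\|\le1$, and write $x=te+y$ with $t=\ell(x)$. The points $\pm\|y\|^{p/2}e+y$ belong to $M$, so

$$\operatorname{dist}(x,M)\le\big||t|-\|y\|^{p/2}\big|=\frac{|g(x)|}{|t|+\|y\|^{p/2}}.$$

The denominator is at least $\max\{|t|,\|y\|\}^{p/2}\ge(\|x\|/2)^{p/2}$. □

For the other spaces $L_p$ we use the following fact. If $1\le a\le b\le2$, there is a linear isometry of $L_b$ into $L_a$ whose range consists of symmetrically distributed functions. For $a<b$, it is given by stable stochastic integrals [3]. For $a=b$, place rescaled copies of a function and of its negative on the two halves of $(0,1)$.

**PROPOSITION 5.2.** *Let $3\le p<\infty$ and $k=\lceil p/2\rceil$. There are a continuous polynomial $g$ on $L_p$ and a number $a>0$ such that $g(0)=0$, $g'(0)=0$ and*

$$\|g'(x)\|\ge a\|x\|^k\quad\text{for }\|x\|\le1 .$$

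*Consequently, the equation $g=0$ satisfies (1.4) with $s=\lceil p/2\rceil$.*

*Proof.* Put $d=4$ if $4<p<9/2$, and $d=3$ otherwise. With $q=p/(p-1)$ and $d'=d/(d-1)$, we have

$$q\le d'\le p/k\le2 .$$

The middle inequality is immediate for $k=2,3$. For $k\ge4$, it follows from $p>2k-2\ge3k/2$.

Choose isometries $J:L_{p/k}\to L_{d'}$ and $U:L_{d'}\to L_q$ as above, and let $T=U^*:L_p\to L_d$. For a constant $\beta>0$ chosen below, define

$$g(x)=\int_0^1J(x^k)\,Tx+\beta\int_0^1(Tx)^d .$$

This is a continuous polynomial with no terms of degree less than three. Put

$$z=Tx\in L_d,\qquad w=J(x^k)+d\beta z^{d-1}\in L_{d'},$$

with norms taken in the indicated spaces. Then $\|z\|\le\|x\|$, $\|J(x^k)\|=\|x\|^k$, and

$$g'(x)v=\langle Uw,v\rangle+k\langle J(x^{k-1}v),z\rangle .$$

Hölder's inequality gives

$$\|g'(x)\|\ge\|w\|-k\|x\|^{k-1}\|z\|. \tag{5.1}$$

Suppose that $d=3$, and take $\beta=8k^2$. Then $w\ge J(x^k)$ pointwise. Since $J(x^k)$ is symmetrically distributed,

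$$\|w\|\ge\|J(x^k)_+\|\ge\tfrac12\|x\|^k .$$

It follows that $3\beta\|z\|^2\le\|w\|+\|x\|^k\le3\|w\|$. For $\|x\|\le1$, we obtain

$$k\|x\|^{k-1}\|z\|\le k\|x\|^{k/2}\|z\|\le k\sqrt{2/\beta}\,\|w\|=\tfrac12\|w\|.$$

By (5.1), $\|g'(x)\|\ge\|x\|^k/4$.

Suppose that $d=4$, and take $\beta=2\cdot24^3$. Now $k=3$ and $g$ is homogeneous of degree four, so it suffices to bound $\|g'(x)\|$ from below on the unit sphere. Let $\|x\|=1$ and $\|g'(x)\|\le1/8$. By (5.1),

$$\|w\|\le\tfrac18+3\|z\|\le4.$$

Thus $4\beta\|z\|^3\le5$, and so $\|z\|\le1/24$. Substituting this back gives $\|w\|\le1/4$, and hence $4\beta\|z\|^3\ge3/4$. Since $\langle w,z\rangle=g(x)+3\beta\|z\|^4$,

$$|g(x)|\ge3\beta\|z\|^4-\|w\|\|z\|\ge\tfrac5{16}\|z\|.$$

Euler's identity now yields $\|g'(x)\|\ge4|g(x)|\ge\|z\|\ge(3/(16\beta))^{1/3}$. We may therefore take $a=\min\{1/8,(3/(16\beta))^{1/3}\}$.

In both cases, Lemma 2.3(iii) gives the last assertion. □

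This completes the proof of Theorem 4.1.

**REMARK 5.1.** For even $p\ge4$, the restriction to equations in Theorem 4.1 and Proposition 4.3 is necessary. Identify $X=\ell_p$ or $L_p$ isomorphically with $\mathbb R^2\times X$, carrying the sum norm, and consider the polynomial inequalities

$$t\ge0,\qquad u\ge0,\qquad t\,(t^p-\|y\|^p-u)\le0 .$$

Suppose that a point $x=(t,u,y)$ near $0$ violates only the last inequality, by an amount $v$. Then $\|x\|\le3t$, and increasing $u$ by $v/t\le3v/\|x\|$ restores feasibility. For a general $x$, first replace $t$ and $u$ by their positive parts. This moves $x$ by $O(\varphi(x))$. Either the new point has norm at least $\|x\|/2$, or $\operatorname{dist}(x,M)\le\|x\|=O(\varphi(x))$. Hence (1.4) holds with $s=1$.

At $(t,0,0)$ with small $t>0$, the residual is $t^{p+1}$, while the distance to $M$ is of order $t^p$. So (1.2) fails, and the system is $1$-degenerate.

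## REFERENCES

[1] E. R. Avakov, *Theorems on estimates in the neighborhood of a singular point of a mapping*, Math. Notes, 47 (1990), pp. 425–432.

[2] R. Bonic and J. Frampton, *Smooth functions on Banach manifolds*, J. Math. Mech., 15 (1966), pp. 877–898.

[3] J. Bretagnolle, D. Dacunha-Castelle, and J.-L. Krivine, *Lois stables et espaces $L^p$*, Ann. Inst. H. Poincaré Sect. B, 2 (1966), pp. 231–259.

[4] Y. S. Choi, P. Hájek, and H. J. Lee, *Extensions of smooth mappings into biduals and weak continuity*, Adv. Math., 234 (2013), pp. 453–487.

[5] R. Deville and E. Matheron, *Pyramidal vectors and smooth functions on Banach spaces*, Proc. Amer. Math. Soc., 128 (2000), pp. 3601–3608.

[6] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[7] H. Gfrerer, *On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs*, Set-Valued Var. Anal., 22 (2014), pp. 79–115.

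[8] G. Godefroy and N. J. Kalton, *Lipschitz-free Banach spaces*, Studia Math., 159 (2003), pp. 121–141.

[9] P. Hájek, *Smooth functions on $c_0$*, Israel J. Math., 104 (1998), pp. 17–27.

[10] P. Hájek and M. Johanis, *Isomorphic embeddings and harmonic behaviour of smooth operators*, Israel J. Math., 143 (2004), pp. 299–315.

[11] Y. He and J. Sun, *Error bounds for degenerate cone inclusion problems*, Math. Oper. Res., 30 (2005), pp. 701–717.

[12] T. Hytönen, J. van Neerven, M. Veraar, and L. Weis, *Analysis in Banach Spaces, Vol. II*, Springer, Cham, 2017.

[13] A. D. Ioffe, *Metric regularity. Theory and applications – a survey*, arXiv:1505.07920, 2015.

[14] P. Ivanisvili, R. van Handel, and A. Volberg, *Rademacher type and Enflo type coincide*, Ann. of Math., 192 (2020), pp. 665–678.

[15] A. F. Izmailov and M. Jelitte, *Covering for set-valued mappings in the absence of metric regularity*, preprint, Optimization Online, 2026.

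[16] A. F. Izmailov and M. V. Solodov, *Error bounds for 2-regular mappings with Lipschitzian derivatives and their applications*, Math. Program., 89 (2001), pp. 413–435.

[17] J. Kurzweil, *On approximation in real Banach spaces*, Studia Math., 14 (1954), pp. 214–231.

[18] A. Pełczyński, *A property of multilinear operations*, Studia Math., 16 (1957), pp. 173–182.

[19] S. M. Robinson, *Stability theory for systems of inequalities. II. Differentiable nonlinear systems*, SIAM J. Numer. Anal., 13 (1976), pp. 497–513.
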